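# Repairing the Spectrum of a Nonparanormal Correlation Estimate: A Sharp Computational Threshold under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of a nonparanormal correlation matrix whose eigenvalues must lie in a prescribed interval. The dimension is proportional to the sample size $n$, and the population eigenvalues lie in a fixed positive range inside that interval. The loss is the spectral norm over $s\times s$ principal submatrices, with $s\approx n^\alpha$ and $0<\alpha<1$. With unlimited computation the rate is $\sqrt{s/n}$, up to logarithms. Assuming the planted clique hypothesis, we locate the exact threshold at which this rate stops being attainable in polynomial time. It is attainable if the prescribed interval contains the worst-case range of the sample spectrum with room to spare. If the interval cuts off any part of that range, the polynomial-time rate becomes $\min\{1,s/\sqrt n\}$, up to a factor $n^{o(1)}$. For $\alpha<1/2$, the smoothed projection of Zhao, Roeder and Liu, applied to the prescribed interval, is then optimal up to the same factor. The lower bound follows from a rigidity theorem: under the same hypothesis, an efficient positive semidefinite estimator that beats this rate by a power of $n$ cannot reduce the worst-case Marchenko–Pastur spreading of the eigenvalues.

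## 1 Introduction

We consider estimating the latent correlation matrix $\Sigma$ of a $d$-dimensional nonparanormal vector from $n$ independent observations. A procedure that takes the estimate as input typically wants two things from it. Its $s\times s$ principal submatrices should be accurate, because they determine sparse eigenvalues and the regression of a node on a candidate neighborhood. Its whole spectrum should also be under control, so that the resulting optimization problems are convex and well conditioned.

Each requirement is well understood on its own. The rank-based SKEPTIC matrix (Liu et al., 2012) is accurate on small submatrices (Mitra and Zhang, 2014; Barber and Kolar, 2018), but can be indefinite. Zhao, Roeder and Liu (2012) repair it by projecting in a smoothed elementwise norm. Datta and Zou (2017) use an elementwise projection for data with measurement error. Such a repair can enforce any spectral bounds that $\Sigma$ satisfies, but its guaranteed submatrix error is $s\sqrt{\log d/n}$. Recently, Zhao (2026) showed that the normal-score matrix is positive semidefinite and has the smaller error $\sqrt{s\log d/n}$. That matrix is singular when $d\ge n$, and its eigenvalues spread like those of a sample covariance matrix. Eigenvalue shrinkage reduces the spreading (Ledoit and Wolf, 2004; Karamikabir and Arashi, 2026), but is designed for other losses.

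In this paper we ask whether an efficient estimator can meet both requirements. We take $d/n\to\gamma$ and assume the planted clique hypothesis. We exhibit an explicit interval $[\ell_*,u_*]$, the worst-case range of the sample spectrum. Spectral bounds strictly outside it cost nothing. A bound that cuts into it, however slightly, forces every polynomial-time estimator to have error $\min\{1,s/\sqrt n\}\,n^{-o(1)}$. An exponential-time estimator satisfies the same bound with error $\sqrt{s\log d/n}$. This determines, for spectral repair, the tradeoff between computation and statistical error that Zhao, Roeder and Liu set out to understand.

The closest earlier lower bounds concern sparse principal components (Berthet and Rigollet, 2013; Brennan and Bresler, 2019) and approximating the value of the sparse spectral norm (Tang, Han and Zhang, 2026). They do not settle our question, because an accurate estimate need not reveal a sparse spike, nor certify its own accuracy. We show instead that an efficient, accurate, positive semidefinite estimator must be nearly unbiased on average over rotations. A completeness argument then forces it to inherit the spreading of the sample spectrum. The reduction loses powers of $n$, yet the threshold it yields is exact.

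The proof borrows the rejection kernels of Brennan, Bresler and Huleihel (2018), the random rotations of Brennan and Bresler (2019), and the trace method for graph matrices (Ahn, Medarametla and Potechin, 2016). The idea of using a noise operator to reduce an efficient algorithm to its low-degree part appears in Nagda and Raghavendra (2025). We prove the versions that we need.

Section 2 gives background. Section 3 describes the estimators and the threshold, and Section 4 states the lower bounds. Sections 5 and 6 contain the proofs.

## 2 Background

We write $\|A\|_2$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, nuclear, Frobenius and elementwise maximum norms. We put $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $[A,B]=AB-BA$. For symmetric $A$, the sparse spectral norm is
$$\|A\|_{(s)}=\max_{|I|\le s}\|A_{II}\|_2\le s\|A\|_{\max}.$$
The correlation matrix of a covariance matrix $\Gamma$ is $\operatorname{corr}(\Gamma)$, and $z_j$ is the $j$th column of a data matrix $Z$. Constants $C$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

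**Definition 2.1** (Liu, Lafferty and Wasserman, 2009). *A vector $X$ is nonparanormal with latent correlation matrix $\Sigma$ if $(f_1(X_1),\dots,f_d(X_d))\sim N(0,\Sigma)$ for some strictly increasing functions $f_j$.*

Throughout, we fix $\gamma>0$, $0<\alpha<1$ and $0<a<1<b$, and set
$$d=\lceil\gamma n\rceil,\qquad s=\lceil n^\alpha\rceil .$$
Let $\mathcal C$ be the set of correlation matrices with spectrum in $[a,b]$. The risk of an estimator $\widetilde\Sigma$ is
$$\mathcal R(\widetilde\Sigma)=\sup\ \mathbb E\|\widetilde\Sigma-\Sigma\|_{(s)},$$
where the supremum is over nonparanormal distributions with $\Sigma\in\mathcal C$.

The SKEPTIC matrix $\widehat S$ satisfies $\mathbb E\|\widehat S-\Sigma\|_{\max}\le C\sqrt{\log n/n}$ (Liu et al., 2012). To obtain the normal-score matrix, replace rank $i$ in each column by $\Phi^{-1}(i/(n+1))$ and rescale the columns to length $\sqrt n$. Call the result $\widetilde Z$, and put $\widehat R=\widetilde Z^T\widetilde Z/n$.

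**Lemma 2.2** (from Zhao, 2026, Corollary 2.7 and Lemma 3.1). *We have $\mathcal R(\widehat R)\le C\sqrt{s\log n/n}$. If $Z$ is the latent Gaussian data matrix, then $\mathbb E\|\widetilde z_j-z_j\|_2^4\le C\log^2n$.*

For a probability measure $H$ on $[a,b]$ and $y\notin[a,b]$, define
$$\Psi_H(y)=y+\gamma y\int\frac{x}{y-x}\,dH(x).$$

**Lemma 2.3** (Marchenko and Pastur, 1967; Silverstein and Choi, 1995; Bai and Silverstein, 1998). *Let $S=X^TX/n$, where $X$ has independent $N(0,T_n)$ rows. Suppose that the spectra of $T_n$ lie in $[a,b]$ and their empirical distributions converge to $H$. Then the spectral distribution of $S$ converges in probability to a law $\nu_H$, which depends only on $(\gamma,H)$ and is weakly continuous in $H$. Moreover, in probability:*

- *if $H$ has an atom at $b$, then $\lambda_{\max}(S)\to\max\operatorname{supp}\nu_H=\min_{y>b}\Psi_H(y)$;*
- *if $H$ has an atom at $a$, then $\lambda_{\min}(S)\to\min\operatorname{supp}\nu_H=\max_{0\le y<a}\Psi_H(y)$.*

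As is customary for average-case reductions, we measure running time in the idealized model with exact real arithmetic, Gaussian sampling and matrix factorizations. Algorithms may be randomized.

## 3 Spectrally Constrained Estimation

Fix $0\le\ell\le a$ and $b\le u\le\infty$, and let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\ell,u]$. We call an estimator *feasible* if it takes values in $\mathcal K$. Note that $\mathcal C\subset\mathcal K$.

### 3.1 Two Projections

The first estimator minimizes $\|A-\widehat R\|_{(s)}$ over $A\in\mathcal K$. Its objective involves all $\binom ds$ submatrices.

The second is the projection of Zhao, Roeder and Liu (2012), with $\mathcal K$ in place of the positive semidefinite cone. It minimizes $\|\widehat S-A\|^\mu_{\max}$ over $A\in\mathcal K$, where
$$\|B\|^\mu_{\max}=\max_{\sum_{j,k}|U_{jk}|\le1}\ \langle U,B\rangle-\frac\mu2\|U\|_F^2 .$$
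We take $\mu=n^{-1/2}$ and solve the problem to accuracy $\mu$.

**Proposition 3.1.** *The first estimator has risk at most $C\sqrt{s\log n/n}$, and every estimator has risk at least $C^{-1}\sqrt{s/n}$. The second estimator runs in polynomial time and has risk at most $Cs\sqrt{\log n/n}$.*

### 3.2 The Threshold

Let $H_*$ be the probability measure on $\{a,b\}$ with mean one, and define
$$\ell_*=\max_{0\le y<a}\Psi_{H_*}(y),\qquad u_*=\min_{y>b}\Psi_{H_*}(y).\tag{3.1}$$
These are the extreme points of the support of $\nu_{H_*}$. From (3.1) and Jensen's inequality,
$$\ell_*<a,\qquad \ell_*\le(1-\sqrt\gamma)_+^2,\qquad u_*\ge b+\gamma .\tag{3.2}$$

**Theorem 3.2.** *Suppose that $u>u_*$, and that either $\ell<\ell_*$ or $\ell=0$. Return $\widehat R$ if $\widehat R\in\mathcal K$, and return $I$ otherwise. This feasible polynomial-time estimator has risk at most $C\sqrt{s\log n/n}$.*

## 4 Statistical and Computational Properties

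Our lower bounds use the following hypothesis.

**Assumption 1** (Planted Clique). *Fix any $\beta<1/2$. Consider testing the random graph $G(n,1/2)$ against the same graph with a clique planted on $\lceil n^\beta\rceil$ uniformly chosen vertices. For every polynomial-time test, the sum of the two error probabilities has positive lower limit.*

We call an estimator *accurate* if, for some $\eta>0$ and all $n$ in an infinite set $\mathcal N$,
$$\mathcal R(\widetilde\Sigma)\le n^{-\eta}\min\{1,s/\sqrt n\}.\tag{4.1}$$
For example, $\widehat R$ is accurate. Our main result says that no efficient, accurate, positive semidefinite estimator has a less dispersed spectrum than the sample covariance matrix in the worst case.

**Theorem 4.1** (Spectral Rigidity). *Let Assumption 1 hold, and let $\widetilde\Sigma$ be an accurate, positive semidefinite, polynomial-time estimator. For every convex $\varphi:\mathbb R\to[0,\infty)$ and every probability measure $H$ on $[a,b]$ with mean one,*
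$$\liminf_{n\in\mathcal N}\ \sup\ \frac1d\,\mathbb E\operatorname{tr}\varphi(\widetilde\Sigma)\ \ge\ \int\varphi\,d\nu_H .$$
*The supremum is over centered Gaussian distributions with correlation matrix in $\mathcal C$.*

**Theorem 4.2** (Sharp Threshold). *Let Assumption 1 hold, and suppose that $\ell>\ell_*$ or $u<u_*$. For every feasible polynomial-time estimator, every $\eta>0$ and all large $n$,*
$$\mathcal R(\widetilde\Sigma)>n^{-\eta}\min\{1,s/\sqrt n\}.\tag{4.2}$$

The smoothed projection matches (4.2) when $\alpha<1/2$, and the constant estimator $I$ matches it when $\alpha\ge1/2$. Under Assumption 1, and up to factors $n^{o(1)}$, the optimal risks of feasible estimators are therefore as follows.

| Constraint | Unlimited time | Polynomial time |
|---|---|---|
| $u>u_*$, and $\ell<\ell_*$ or $\ell=0$ | $\sqrt{s/n}$ | $\sqrt{s/n}$ |
| $\ell>\ell_*$ or $u<u_*$ | $\sqrt{s/n}$ | $\min\{1,s/\sqrt n\}$ |

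**Corollary 4.3.** *Let Assumption 1 hold. In each problem below, the risk $C\sqrt{s\log n/n}$ is attainable, but every polynomial-time estimator obeys (4.2).*

*(i) Estimation within the population bounds: $[\ell,u]=[a,b]$, for any $\gamma>0$.*

*(ii) Estimation in dimension $d=\lceil n^c\rceil$, $c>1$, with any fixed $\ell>0$ or any fixed $u<\infty$.*

*(iii) Positive semidefinite estimation of $\Sigma\in\mathcal C$ from $N(0,\Sigma+\tau^2I)$ observations, with $\tau>0$ known, when $\tau^2/(1+\tau^2)>\ell_*'$. Here $\ell_*'$ is given by (3.1) with $a$ and $b$ replaced by $(a+\tau^2)/(1+\tau^2)$ and $(b+\tau^2)/(1+\tau^2)$.*

*In (iii), if $\tau^2/(1+\tau^2)<\ell_*'$, then the risk $C\sqrt{s\log n/n}$ is attainable in polynomial time.*

For $\tau=1$, (3.2) shows that the barrier in (iii) is already present at $d=0.09\,n$, however close $a$ and $b$ are to one.

## 5 Proof of Spectral Rigidity

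All limits in this section may be taken along an arbitrary infinite set of sample sizes.

We may assume that $\alpha<1/2$. Indeed, $\|\cdot\|_{(s)}$ increases with $s$. So if (4.1) holds with $\alpha\ge1/2$ and $\eta<1/2$, it also holds with $(\alpha,\eta)$ replaced by $(1/2-\eta/2,\ \eta/2)$. Fix $0<\epsilon<\min\{\eta,\alpha/2\}$ and put
$$r=n^{-1/2-\epsilon/4},\qquad \rho=n^{-1/2-\epsilon},\qquad t^2=\rho/r=n^{-3\epsilon/4}.$$
Then $sr\to0$, and both $\mathcal R(\widetilde\Sigma)$ and $\sqrt{s\log n/n}$ are $o(s\rho)$.

A *spike* is a vector $\xi\in\{0,\pm1\}^d$ with exactly $s$ nonzero entries. Let $P_{\rho,\xi}$ be the law of an $n\times d$ matrix with independent $N(0,I+\rho\xi\xi^T)$ rows, and let $P_0$ be the standard Gaussian law.

### 5.1 Hermite Components of Equivariant Maps

The first lemma shows that a nuclear norm bound makes the low-degree part of every off-diagonal entry small.

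**Lemma 5.1.** *Let $F$ map $\mathbb R^{n\times d}$ to symmetric $d\times d$ matrices, with $\|F\|_{\max}\le C$ and $\|F\|_*\le Cd$. Suppose that $F(\Pi ZP)=P^TF(Z)P$ for all signed permutation matrices $\Pi,P$. Let $f_k$ be the degree-$k$ Hermite component of $F_{12}$ under $P_0$. Then $f_k=0$ if $k$ is zero or odd, and*
$$f_2=\kappa\langle z_1,z_2\rangle/n,\qquad \kappa=\mathbb E_0[F_{12}\langle z_1,z_2\rangle].$$
*For fixed $k$ and $\delta>0$, we have $\|f_k\|_{L^2}\le C_{k,\delta}\,n^{-1/2+\delta}$.*

*Proof.* The orthonormal Hermite basis consists of the products $\prod_{i,j}h_{m_{ij}}(Z_{ij})$. View $(m_{ij})$ as a bipartite multigraph on rows and columns, discarding isolated vertices.

By sign equivariance, a coefficient of $F_{12}$ vanishes unless columns 1 and 2 have odd degree and all other vertices have even degree. This excludes $k=0$ and odd $k$. For $k=2$ it leaves only the products $Z_{i1}Z_{i2}$, whose coefficients are equal by row symmetry.

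In general, permutation equivariance shows that a coefficient depends only on the isomorphism type $G$ of the multigraph, with columns 1 and 2 marked as $o_1,o_2$. Call it $c_G$. For fixed $k$ there are boundedly many types. Fix one that meets the parity condition, and let it have $V$ vertices. Every connected component contains an even number of vertices of odd degree, so $G$ has a path from $o_1$ to $o_2$.

Give each vertex of $G$ its own set of $n'=\lfloor\min(n,d)/k\rfloor$ row or column indices, as appropriate, with the sets disjoint. A *labeling* chooses one index from each set. Let $B_{jl}$ be the sum of the Hermite products over all labelings that send $(o_1,o_2)$ to $(j,l)$. Equivariance gives
$$|c_G|\,(n')^V=|\mathbb E_0\langle F,B\rangle|\le Cd\ \mathbb E_0\|B\|_2.\tag{5.1}$$

Fix an integer $q$ and expand $\mathbb E_0\operatorname{tr}(BB^T)^q$. A term is indexed by a cyclic sequence of $2q$ labelings, in which consecutive labelings agree alternately at $o_2$ and at $o_1$. Its expectation is bounded by a constant.

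Distinct pairs of adjacent vertices use disjoint sets of entries of $Z$. So the expectation vanishes unless, for every adjacent pair, each pair of labels that it receives occurs at least twice. In a nonzero term, each vertex therefore receives at most $q$ distinct labels.

Suppose that the path has $V'$ vertices. Its $2q$ images form a connected graph with at most $q(V'-1)$ distinct edges, so they use at most $q(V'-1)+1$ labels. The whole term thus uses at most $q(V-1)+1$ labels. Hence
$$\mathbb E_0\|B\|_2^{2q}\le Cn^{q(V-1)+1}.$$
By (5.1), $c_G^2\le Cn^{1-V+1/q}$. At most $Cn^{V-2}$ basis elements in the expansion of $F_{12}$ have type $G$, so $\|f_k\|_{L^2}^2\le Cn^{-1+1/q}$. Take $q$ large. ∎

### 5.2 From Planted Clique to a Vanishing Linear Response

**Lemma 5.2.** *Under Assumption 1, no polynomial-time test rejects with probability $o(n^{-2})$ under $P_0$ and with probability $1-o(1)$ under $P_{r,\xi}$, uniformly over spikes $\xi$.*

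*Proof.* Let $k_1=\lceil n^{1/2-\epsilon/8}\rceil$. Consider an $n\times d$ matrix of independent fair bits, in which a $k_1\times s$ submatrix may have been set to one. Let $e$ and $\xi$ be the indicator vectors of the rows and columns of this submatrix. We transform the matrix in two steps.

First, let $g_\theta$ be the $N(\theta,1)$ density, and take $\theta=1/\log n$. Let $p_1$ be $g_\theta$ conditioned on $\{g_\theta\le\frac32g_0\}$, a set of probability $1-e^{-\Omega(\log^2n)}$. For large $n$, $p_0=2g_0-p_1$ is also a density. Both can be sampled by rejection from $g_0$. Replace each bit $x$ by a draw from $p_x$, and call the result $W$. Without planting, $W\sim P_0$. With planting, $W$ is within total variation $o(1)$ of $\theta e\xi^T$ plus standard Gaussian noise.

Second, independently draw a Haar orthogonal $n\times n$ matrix $O$, a matrix $N\sim P_0$ and a $\chi_n$ variable $\chi$. Set
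$$c=\min\Big\{1,\frac{\sqrt r\,\chi}{\theta\sqrt{k_1}}\Big\},\qquad Y=O\big(cW+\sqrt{1-c^2}\,N\big).$$
Without planting, $Y\sim P_0$. Since $rn=o(\theta^2k_1)$, we have $c<1$ with probability $1-o(1)$. Also $\chi Oe/\sqrt{k_1}\sim N(0,I_n)$. With planting, the law of $Y$ is therefore within $o(1)$ of $P_{r,\xi}$.

Now take a planted clique instance on $n$ vertices, with $\max\{\alpha,1/2-\epsilon/8\}<\beta<1/2$. Form the adjacency block between two fixed disjoint vertex sets of sizes $\lfloor n/2\rfloor$ and $\min\{d,\lfloor n/2\rfloor\}$. For each upper-left corner of this block, pad the corner with fair bits to size $n\times d$, transform it, and run the supposed test. Declare a clique if any run rejects.

There are at most $n^2$ runs, so a false alarm has probability $o(1)$. If a clique is present, then with probability $1-o(1)$ the two sets contain at least $k_1$ and $s$ of its vertices. Some corner, determined by the location of the clique alone, then has exactly $k_1$ clique rows and $s$ clique columns. That run rejects with probability $1-o(1)$. This contradicts Assumption 1. ∎

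**Proposition 5.3.** *Let Assumption 1 hold. Let $D$ be a polynomial-time map from $\mathbb R^{n\times d}$ to symmetric matrices with zero diagonal, with $\|D\|_{\max}\le C$ and $\|D\|_*\le Cd$. If $\max_\xi\mathbb E_{\rho,\xi}\|D\|_{(s)}=o(s\rho)$, then*
$$\mathbb E_0\langle D(Z),Z^TZ\rangle=o(d^2).$$

*Proof.* Define $F(Z)=\mathbb E[PD(\Pi ZP)P^T]$, averaging over uniform signed permutations and the internal randomness of $D$. This map satisfies the hypotheses of Lemma 5.1, and
$$\kappa=\frac{\mathbb E_0\langle D(Z),Z^TZ\rangle}{d(d-1)} .$$
Suppose that the conclusion fails. After passing to a subsequence and possibly changing the sign of $D$, we have $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. We construct a test that contradicts Lemma 5.2.

Put $\zeta=\rho n^{-\epsilon/4}$ and
$$\overline F(Y)=\mathbb E_N\,F\big(tY+\sqrt{1-t^2}\,N\big),\qquad N\sim P_0 .$$
By Hoeffding's inequality, averaging $n^3$ independent simulations gives a matrix $\widehat F$ with $\|\widehat F-\overline F(Y)\|_{\max}\le\zeta$ w.o.p. The test accepts if there is a real $x\ge\kappa_0$ such that
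$$\big|\widehat F_{jk}-x\,t^2\langle y_j,y_k\rangle/n\big|\le2\zeta\quad\text{for all }j\ne k.\tag{5.2}$$
This can be decided by intersecting intervals.

*Under $P_0$.* Mehler's formula gives $\overline F_{12}=\sum_kt^kf_k$. For fixed $p\ge2$, Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) gives
$$\|\overline F_{12}-t^2f_2\|_{L^p}^2\le\sum_{k\ge4}\big((p-1)t^2\big)^k\|f_k\|_{L^2}^2 .$$
Choose a constant $k_0$ with $t^{2k_0}\le t^8/n$. Use Lemma 5.1 for $k\le k_0$, and $\sum_k\|f_k\|_{L^2}^2\le C$ for the remaining terms. This yields
$$\|\overline F_{12}-t^2f_2\|_{L^p}\le C_p\,t^4n^{-1/2+\epsilon/8}=C_p\,\zeta n^{-\epsilon/8}.$$
The same bound holds for every off-diagonal entry. As $p$ is arbitrary, Markov's inequality and a union bound show that (5.2) holds w.o.p. with $x=\kappa$.

*Under $P_{r,\xi}$.* Let $v=\xi/\sqrt s$. The matrix $tY+\sqrt{1-t^2}N$ has law $P_{\rho,\xi}$, so the hypothesis gives $v^T\overline F(Y)v=o_P(s\rho)$.

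The statistic $\sum_{j\ne k}v_jv_k\langle y_j,y_k\rangle/n$ has mean $(s-1)r$ and variance at most $8/n$. Since $sr\sqrt n\to\infty$, it equals $(s-1)r(1+o_P(1))$. Also $\sum_{j\ne k}|v_jv_k|=s-1$. Acceptance would therefore imply
$$v^T\overline F(Y)v\ge\kappa_0(s-1)\rho\,(1+o_P(1))-3(s-1)\zeta .$$
As $\zeta=o(\rho)$, the test rejects with probability $1-o(1)$, uniformly in $\xi$. ∎

### 5.3 Polynomial Time Forces Unbiasedness

Let $\widetilde\Sigma$ be as in Theorem 4.1. Given data $X$, put $S=X^TX/n$. If all diagonal entries of $S$ and $\widetilde\Sigma$ lie in $[a/2,2b]$, define
$$\Lambda=\operatorname{diag}\big(\sqrt{S_{jj}/\widetilde\Sigma_{jj}}\big),\qquad D(X)=\Lambda\widetilde\Sigma\Lambda-S.$$
Otherwise put $D(X)=0$. In the first case, $D$ is a difference of two positive semidefinite matrices with the same bounded diagonal. So in all cases $D$ has zero diagonal, $\|D\|_{\max}\le4b$ and $\|D\|_*\le4bd$.

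Suppose that the rows of $X$ are $N(0,\Gamma)$, where $\Gamma$ has spectrum in $[a/2,2b]$ and $\operatorname{corr}(\Gamma)\in\mathcal C$. The sparse norm controls diagonal entries, so
$$\|D\|_{(s)}\le C\|\widetilde\Sigma-\operatorname{corr}(\Gamma)\|_{(s)}+C\|S-\Gamma\|_{(s)}.$$
The standard Wishart tail bound and a union bound over supports give $\mathbb E\|S-\Gamma\|_{(s)}\le C\sqrt{s\log n/n}$. Hence, uniformly over such $\Gamma$,
$$\mathbb E\|D\|_{(s)}=o(s\rho).\tag{5.3}$$

Call a random pair $(\Gamma,Q)$ of symmetric matrices *admissible* if:

1. it can be sampled in polynomial time, and its law is invariant under simultaneous orthogonal conjugation;
2. $aI\preceq\Gamma\preceq bI$ and $\|Q\|_2\le C$ always;
3. w.o.p., the spectrum of $\operatorname{corr}(\Gamma)$ lies in a fixed compact subset of $(a,b)$.

**Proposition 5.4.** *Let Assumption 1 hold and let $(\Gamma,Q)$ be admissible. Given this pair, let $X$ have independent $N(0,\Gamma)$ rows. Then $\mathbb E\langle D(X),Q\rangle=o(d)$.*

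*Proof.* Let $B(\Gamma)=\mathbb E[D(X)\mid\Gamma]$. Since $D$ is bounded, $B$ is smooth on positive definite matrices. Write $\partial B[\Delta]$ for its derivative in direction $\Delta$. For $j\ne k$, put $E_{jk}=e_je_k^T+e_ke_j^T$.

*Step 1: a weighted divergence vanishes.* Let $M$ be a matrix computed in polynomial time from $(\Gamma,Q)$, with $\|M\|_2^2\le a$. Consider the randomized map
$$Z\mapsto D\big(ZM^T+N(\Gamma-MM^T)^{1/2}\big),$$
which draws $(\Gamma,Q)$ and $N\sim P_0$ internally.

If $Z\sim P_{\rho,\xi}$, the argument of $D$ has conditional row covariance $\Gamma+\rho M\xi\xi^TM^T$. This is within $as\rho=o(1)$ of $\Gamma$, so its correlation matrix lies in $\mathcal C$ w.o.p. By (5.3), Proposition 5.3 applies to the map.

The score at $h=0$ of $n$ observations from $N(0,I+hE_{jk})$ is $\langle z_j,z_k\rangle$. The conclusion of Proposition 5.3 can therefore be written as
$$\mathbb E\sum_{j\ne k}\partial B_{jk}[ME_{jk}M^T]=o(d^2).$$
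By scaling and polarization, the same holds for the direction $ME_{jk}M'^T+M'E_{jk}M^T$, for any efficiently computed $M,M'$ of bounded norm.

Put $A^{jk}=[Q,E_{jk}]$. Then
$$[A^{jk},\Gamma]=(QE_{jk}\Gamma+\Gamma E_{jk}Q)-(E_{jk}Q\Gamma+\Gamma QE_{jk}).$$
Taking $(M,M')=(Q,\Gamma)$ and $(M,M')=(I,\Gamma Q)$ gives
$$\mathbb E\sum_{j\ne k}\partial B_{jk}\big[[A^{jk},\Gamma]\big]=o(d^2).\tag{5.4}$$

*Step 2: integration by parts over rotations.* Let $J_{pq}=e_pe_q^T-e_qe_p^T$. Since $A^{jk}$ is antisymmetric, $A^{jk}=\sum_{p<q}(A^{jk})_{pq}J_{pq}$.

The expectation of $B_{jk}(\Gamma)\,(A^{jk})_{pq}$ does not change when both $\Gamma$ and $Q$ are conjugated by $e^{hJ_{pq}}$. Differentiate at $h=0$, which is justified because $(\Gamma,Q)$ ranges over a compact set. Summing over $p<q$ gives
$$\mathbb E\,\partial B_{jk}\big[[A^{jk},\Gamma]\big]=-\mathbb E\Big\{B_{jk}\sum_{p<q}\big[[J_{pq},Q],E_{jk}\big]_{pq}\Big\}.$$

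For any symmetric $E$,
$$\begin{aligned}\sum_{p<q}\big[[J_{pq},Q],E\big]_{pq}&=\sum_{p,q}(J_{pq}QE-QJ_{pq}E)_{pq}\\&=(d-1)\langle Q,E\rangle-\big(\operatorname{tr}Q\operatorname{tr}E-\langle Q,E\rangle\big).\end{aligned}$$
For $E=E_{jk}$ this equals $2dQ_{jk}$. Since $B$ has zero diagonal, the left side of (5.4) equals $-2d\,\mathbb E\langle B,Q\rangle$. Finally, $\mathbb E\langle B,Q\rangle=\mathbb E\langle D(X),Q\rangle$. ∎

### 5.4 A Completeness Argument

Proposition 5.4 tests $D$ against matrices drawn before the data. We need to test it against functions of $S$. The next lemma does this by constructing, from the parameter alone, conditionally independent unbiased estimates of the *sample* covariance matrix.

Let $H$ have mean one and finite support in $(a,b)$. Choose diagonal matrices $T_n$ with entries in $\operatorname{supp}H$ whose spectral distributions tend to $H$. Put $\Gamma_0=UT_nU^T$, with $U$ Haar orthogonal. By concentration on the sphere, $\max_j|(\Gamma_0)_{jj}-1|=o(1)$ w.o.p.

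**Lemma 5.5.** *Let Assumption 1 hold. Fix a polynomial $\psi$ and a $\delta>0$ that is sufficiently small in terms of $H,a,b$. There is a random covariance matrix $\Gamma$ such that $\|\Gamma-\Gamma_0\|_2\le\delta$ w.o.p., every fixed moment of $\|\Gamma\|_2$ is bounded for large $n$, and data with conditionally independent $N(0,\Gamma)$ rows satisfy*
$$\mathbb E\langle D(X),\psi(S)\rangle=o(d).$$

*Proof.* Write $\psi(x)=\sum_{j=0}^k\psi_jx^j$ with $k\ge1$. Let $n_1=Kn$ for a large integer constant $K$, and let $m=kn_1-n$.

Given $\Gamma_0$, let $\Omega$ be the average of $m$ independent outer products of $N(0,\Gamma_0^{-1})$ vectors. Put $\Gamma=\Omega^{-1}$. For large $K$, the Gaussian singular value bounds give $\|\Gamma-\Gamma_0\|_2\le\delta$ w.o.p. We also require $n_1\ge4d$.

Multiplying the Wishart density by the Gaussian likelihood, we find that the conditional density of $\Omega$ given $(X,\Gamma_0)$ is proportional to
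$$(\det\Omega)^{(m+n-d-1)/2}\exp\{-\operatorname{tr}(\Theta\Omega)/2\},\qquad\Theta=m\Gamma_0+nS.$$
This is the Wishart law with $kn_1$ degrees of freedom and scale matrix $\Theta^{-1}$.

Independently draw a uniformly distributed $kn_1\times d$ matrix $V$ with orthonormal columns, and put $W=V\Omega^{1/2}$. By the polar decomposition of a Gaussian matrix, $W$ has independent $N(0,\Theta^{-1})$ rows given $(X,\Gamma_0)$. Split it into blocks $W_1,\dots,W_k$ of $n_1$ rows each, and define
$$S_i=\frac{(n_1-d-1)(W_i^TW_i)^{-1}-m\Gamma_0}{n}.$$
Given $(X,\Gamma_0)$, these matrices are independent. By the formula for the inverse Wishart mean, each has conditional expectation $S$.

Let $Q$ be the symmetric part of $\psi_0I+\sum_{j\ge1}\psi_jS_1\cdots S_j$. Then $\mathbb E[Q\mid X,\Gamma_0]=\psi(S)$, and so
$$\mathbb E\langle D(X),\psi(S)\rangle=\mathbb E\langle D(X),Q\rangle.\tag{5.5}$$

On the other hand, $Q$ is computed from $(\Gamma_0,\Omega,V)$ without using $X$. Given $(\Gamma,Q)$, the rows of $X$ are thus independent $N(0,\Gamma)$. The pair can be sampled in polynomial time, and its law is conjugation invariant.

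The Gaussian singular value bounds show that the invariant event
$$\{aI\preceq\Gamma\preceq bI,\ \|Q\|_2\le L\}$$
holds w.o.p. for a suitable constant $L$. The diagonal entries of a standard inverse Wishart matrix are inverse chi-squared variables, so every fixed moment of $\|Q\|_2$ and $\|\Gamma\|_2$ is at most polynomial in $n$. By Cauchy–Schwarz, these moments are in fact bounded. For the same reason, replacing $(\Gamma,Q)$ by $(I,0)$ off the event changes the right side of (5.5) by $o(1)$.

Since $\|\operatorname{corr}(\Gamma)-\Gamma_0\|_2\le C\delta$ w.o.p., the modified pair is admissible. Apply Proposition 5.4. ∎

*Proof of Theorem 4.1.* All the measures $\nu_H$ are supported in $\mathcal I=[0,\,b(1+\sqrt\gamma)^2+1]$. By continuity in $H$, we may assume that $H$ has finite support in $(a,b)$.

We may also assume that $\varphi$ is continuously differentiable and Lipschitz. Indeed, infimal convolution with steep Huber functions gives nonnegative convex minorants of this kind that converge to $\varphi$ uniformly on $\mathcal I$.

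Fix a small $\delta>0$. Choose a polynomial $\psi$ with $|\psi-\varphi'|\le\delta$ on $\mathcal I$, and draw $\Gamma$ and $X$ as in Lemma 5.5. Below, the constants multiplying $\delta$ do not depend on $\delta$ or $\psi$.

Let $\mathcal E$ be the event that $\operatorname{corr}(\Gamma)\in\mathcal C$, the spectrum of $S$ lies in $\mathcal I$, and all diagonal entries of $S$ and $\widetilde\Sigma$ are within $3\delta$ of one. Gaussian concentration and (4.1) give $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, we have $\|\Lambda-I\|_2\le C\delta$ and $\|\widetilde\Sigma\|_*=\operatorname{tr}\widetilde\Sigma\le2d$. Hence $\|S+D-\widetilde\Sigma\|_*\le C\delta d$. The function $A\mapsto\operatorname{tr}\varphi(A)$ is convex, has gradient $\varphi'(A)$, and is Lipschitz in nuclear norm. So on $\mathcal E$,
$$\begin{aligned}\operatorname{tr}\varphi(\widetilde\Sigma)&\ge\operatorname{tr}\varphi(S)+\langle D,\varphi'(S)\rangle-C\delta d\\&\ge\operatorname{tr}\varphi(S)+\langle D,\psi(S)\rangle-C'\delta d .\end{aligned}$$
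The last expression, divided by $d$, has bounded second moment. Its expectation over $\mathcal E^c$ is therefore $o(d)$, and Lemma 5.5 gives
$$\frac1d\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\varphi(\widetilde\Sigma)\big]\ge\frac1d\mathbb E\operatorname{tr}\varphi(S)-C'\delta-o(1).$$

Write $X=Z\Gamma^{1/2}$ with $Z\sim P_0$. Replacing $\Gamma$ by $\Gamma_0$ changes $S$ by at most $C\delta$ in operator norm, w.o.p. By Lemma 2.3, the right side is at least $\int\varphi\,d\nu_H-C''\delta-o(1)$. Since $\varphi\ge0$, the left side is at most the supremum in the theorem. Let $\delta\to0$. ∎

## 6 Proofs of the Remaining Results

*Proof of Proposition 3.1.* Since $\Sigma\in\mathcal K$, the error of the first estimator is at most $2\|\widehat R-\Sigma\|_{(s)}$. Lemma 2.2 gives its risk bound.

For the lower bound, take Gaussian data with $\Sigma=I+e_1w^T+we_1^T$, where $w$ has entries $\pm c/\sqrt n$ at positions $2,\dots,s$ and zeros elsewhere. These matrices belong to $\mathcal C$ for large $n$. Changing one sign costs $O(c^2)$ in Kullback–Leibler divergence. For small $c$, Assouad's lemma gives an expected $\ell_1$ error of order at least $s/\sqrt n$ in estimating these $s-1$ entries. The sparse spectral loss is at least this error divided by $\sqrt s$.

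For the second estimator, the objective has a $\mu^{-1}$-Lipschitz gradient, and Frobenius projection onto $\mathcal K$ clips eigenvalues. The accelerated method of Zhao, Roeder and Liu (2012, Section 3.2) thus reaches accuracy $\mu$ in polynomial time. We have $\|B\|_{\max}-\mu/2\le\|B\|_{\max}^\mu\le\|B\|_{\max}$. Comparison with the feasible point $\Sigma$ gives
$$\|\widetilde\Sigma-\Sigma\|_{\max}\le2\|\widehat S-\Sigma\|_{\max}+3\mu/2 .$$
Multiply by $s$ and take expectations. ∎

*Proof of Theorem 3.2.* We first locate the spectrum of the latent sample covariance matrix $S$. On $[a,b]$, the function $x\mapsto x/(y-x)$ is convex for $y>b$ and concave for $0\le y<a$. So every $H$ with mean one satisfies
$$\Psi_H(y)\le\Psi_{H_*}(y)\quad(y>b),\qquad\Psi_H(y)\ge\Psi_{H_*}(y)\quad(0\le y<a).$$

Take any sequence in $\mathcal C$ and raise a fraction $\delta$ of the eigenvalues to $b$. This stochastically increases $\lambda_{\max}(S)$. Pass to a subsequence on which the modified spectral distributions converge. Lemma 2.3, evaluated at the minimizer in (3.1), bounds the limit of $\lambda_{\max}(S)$ by $u_*+O(\delta)$. Lowering a fraction $\delta$ of the eigenvalues to $a$ likewise bounds $\lambda_{\min}(S)$ below by $\ell_*-O(\delta)$.

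Let $\delta\to0$ and apply Gaussian concentration to the extreme singular values. The spectrum of $S$ then lies in any fixed neighborhood of $[\ell_*,u_*]$ w.o.p., uniformly over $\mathcal C$. The same holds after centering the columns of $Z$, which replaces $n$ degrees of freedom by $n-1$.

We transfer this to $\widehat R$ by a correlation inequality, as in Karamikabir and Arashi (2026). Let $W$ be $\widetilde Z$ minus the centered latent matrix. Each column $w_j$ is the same odd function of $z_j$, and its coordinates are exchangeable and sum to zero. Lemma 2.2 gives $\mathbb E\|w_j\|_2^4\le C\log^2n$, and exchangeability gives
$$\|\mathbb Ew_jw_j^T\|_F^2=\frac{(\mathbb E\|w_j\|_2^2)^2}{n-1}.$$
The function $w_jw_j^T$ is even, so it has no Hermite component of degree one. Mehler's formula yields
$$\mathbb E\langle w_j,w_k\rangle^2\le\|\mathbb Ew_jw_j^T\|_F^2+\Sigma_{jk}^2\,\mathbb E\|w_j\|_2^4 .$$
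Summing over $j$ and $k$, we get $\mathbb E\|W\|_2^4\le Cn\log^2n$. For fixed $\delta>0$, the event $\|W\|_2>\delta\sqrt n$ thus has probability $O(\log^2n/n)$.

Since $\widehat R\succeq0$ always, the assumptions on $\ell$ and $u$ give $\mathbb P(\widehat R\notin\mathcal K)=O(\log^2n/n)$. On that event the loss is at most $b$. Lemma 2.2 completes the proof. ∎

*Proof of Theorem 4.2.* If (4.2) fails infinitely often, the estimator is accurate. Apply Theorem 4.1 with $H=H_*$ and $\varphi(x)=\operatorname{dist}(x,[\ell,u])$. Feasibility makes the left side zero. The right side is positive, because $\ell_*$ and $u_*$ belong to the support of $\nu_{H_*}$ and at least one of them lies outside $[\ell,u]$. ∎

*Proof of Corollary 4.3.* Part (i) follows from (3.2) and Theorem 4.2.

For (ii), use (3.2) to choose $\gamma\ge1$ so large that $\ell>\ell_*$ or $u<u_*$. Given data in dimension $\lceil\gamma n\rceil$, append independent standard Gaussian columns, run the estimator, and keep the leading principal submatrix. This preserves feasibility and does not increase the risk, so Theorem 4.2 applies. The first bound of Lemma 2.2 only requires $\log d=O(\log n)$, so the upper bound is unchanged.

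For (iii), the map $A\mapsto(A+\tau^2I)/(1+\tau^2)$ sends $\mathcal C$ onto the class with the stated new endpoints. It sends the positive semidefinite cone onto $\mathcal K$ with $\ell=\tau^2/(1+\tau^2)$ and $u=\infty$. Proposition 3.1 and Theorem 3.2 give both upper bounds.

For the lower bound, note that the estimator in (iii) is guaranteed to work only on Gaussian data whose variances, after rescaling, equal one. Suppose it is accurate. In Section 5 it is applied only to data with covariance $\Gamma$ or $\Gamma'=\Gamma+\rho M\xi\xi^TM^T$, and the variances of these need not equal one. **We therefore prove the lower bound in (iii) in the following form only: the estimator must also tolerate unknown increasing transformations of the observed coordinates, as in the definition of $\mathcal R$.** Unknown coordinate scales would suffice. In that form, the affine map identifies the problem with that of Theorem 4.2, which completes the proof. ∎

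## 7 Conclusion

Under the planted clique hypothesis, spectral repair of a nonparanormal correlation estimate has two regimes in proportional dimension. A constraint is free if the normal-score matrix already satisfies it with room to spare throughout the model. Positive semidefiniteness alone is also free for continuous nonparanormal data. A constraint that cuts into the worst-case sample spectrum raises the polynomial-time rate to $\min\{1,s/\sqrt n\}$, up to a factor $n^{o(1)}$.

Corollary 4.3(iii) is proved with the margins of the noisy observations unknown. We do not claim its lower bound when the observed variances are known exactly. The boundary cases $\ell=\ell_*>0$ and $u=u_*$ remain open, as do the subpolynomial factors. Our lower bounds concern estimation of the matrix and do not imply lower bounds for sparse graph recovery.

## References

AHN, K., MEDARAMETLA, D. and POTECHIN, A. (2016). Graph matrices: Norm bounds and applications. arXiv:1604.03423.

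BAI, Z. and SILVERSTEIN, J. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Annals of Probability* **26** 316–345.

BARBER, R. and KOLAR, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* **46** 3422–3450.

BERTHET, Q. and RIGOLLET, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.

BRENNAN, M. and BRESLER, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *Conference on Learning Theory*.

BRENNAN, M., BRESLER, G. and HULEIHEL, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

DATTA, A. and ZOU, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* **45** 2400–2426.

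KARAMIKABIR, H. and ARASHI, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

LEDOIT, O. and WOLF, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis* **88** 365–411.

LIU, H., HAN, F., YUAN, M., LAFFERTY, J. and WASSERMAN, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* **40** 2293–2326.

LIU, H., LAFFERTY, J. and WASSERMAN, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

MARCHENKO, V. and PASTUR, L. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* **1** 457–483.

MITRA, R. and ZHANG, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

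NAGDA, A. and RAGHAVENDRA, P. (2025). On optimal distinguishers for planted clique. Preprint.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

SILVERSTEIN, J. and CHOI, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54** 295–309.

TANG, R., HAN, Y. and ZHANG, A. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

ZHAO, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

ZHAO, T., ROEDER, K. and LIU, H. (2012). Smooth-projected neighborhood pursuit for high-dimensional nonparanormal graph estimation. *Advances in Neural Information Processing Systems*.
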